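# Denumerable state semi-Markov decision processes with unbounded costs: a short proof of the average cost theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Federgruen, Hordijk and Tijms on average cost semi-Markov decision processes with denumerably many states, compact metric action sets and unbounded costs. The hypotheses are theirs: continuity conditions, mean transition times bounded away from zero, unichain stationary policies, and a finite set such that, from each state, the expected time and absolute cost until return to it are bounded over the stationary policies. We solve the optimality equation by a single passage to the limit in rescaled discounted problems with bounded costs. Under their additional tail condition, we show that the equation yields a strongly average cost optimal stationary policy.

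*Keywords:* semi-Markov decision processes, unbounded costs, average costs, optimality equation, vanishing discount, maximum principle.

## 1. Introduction

Consider a system with a denumerable state space $I$ that is controlled at successive decision epochs. In state $i$ an action $a$ is selected from a non-empty set $A(i)$, at a cost $c(i,a)$. Whatever the past, the next state is then $j$ with probability $p_{ij}(a)$, where $\sum_j p_{ij}(a)=1$, and the transition takes a random time with mean $\tau(i,a)$.

**Assumption 1.** (a) Each $A(i)$ is a compact metric space.

(b) The functions $c(i,\cdot)$, $\tau(i,\cdot)$ and $p_{ij}(\cdot)$ are continuous on $A(i)$ for all $i,j\in I$.

(c) For some $\varepsilon>0$ we have $\tau(i,a)\ge\varepsilon$ for all $i$ and $a$.

A policy $\pi$ may be randomized and may depend on the history. We identify each $f\in F=\prod_i A(i)$ with the stationary policy that uses $f(i)$ in state $i$, and write $P(f)=(p_{ij}(f(i)))$. Let $X_k$ and $a_k$ be the $k$th state and action, and put $c_k=c(X_k,a_k)$ and $t_k=\tau(X_k,a_k)$. Expectation under $\pi$ with $X_0=i$ is written $E_{i,\pi}$. Since $t_k$ is the conditional mean of the $k$th transition time, the ratio of expected cost to expected time over $n+1$ transitions is

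$$
\phi_n(i,\pi)=E_{i,\pi}\Big\{\sum_{k=0}^n c_k\Big\}\Big/E_{i,\pi}\Big\{\sum_{k=0}^n t_k\Big\}. \tag{1}
$$

We call $\pi^*$ *strongly average cost optimal* if $\limsup_n\phi_n(i,\pi^*)\le\liminf_n\phi_n(i,\pi)$ for all $i$ and $\pi$.

Under Assumption 1 and Assumptions 2 and 3 below, Federgruen, Hordijk and Tijms [5, Theorems 4 and 5] proved that the average cost optimality equation has a solution. Adding Assumption 4, they obtained a strongly optimal stationary policy. Their proof embeds the process on a finite set $K$ and shows that the embedded chain is continuous in $f$. A simultaneous recurrence theorem from their earlier work then provides, for each $f$, a regeneration state with return estimates that are uniform in $f$. The proof also uses positive dynamic programming, discounted dynamic programming with unbounded costs, and a reduction to memoryless policies.

Later work has aimed at greater generality. Federgruen, Schweitzer and Tijms [6] replace the unichain condition by communication within a finite set and recast the optimality equations as a fixed point problem. Multichain models are treated by Deppe [4] through limits of discount optimal policies, by Dekker and Hordijk [3] through Laurent expansions, and by Schäl [10]. We describe these papers from their published abstracts, and make a detailed comparison only with [5].

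We prove both theorems of [5] under the original assumptions, using none of the auxiliary results just listed. The only tools are Banach's contraction principle, Dini's theorem and a diagonal subsequence. Two changes to the vanishing discount method of Taylor [11] and Ross [9] make this possible.

(i) At discount rate $\beta$ we truncate the costs at $\pm1/\beta$. The discounted problem is then bounded, and its value can be estimated along one stationary policy, directly from the recurrence assumption.

(ii) We do not estimate the oscillation of the discounted value on $K$, but divide by one plus this oscillation. If the scale factor vanished in the limit, some $P(f)$ would have a non-constant harmonic function attaining both its maximum and its minimum, and hence two disjoint closed sets. This observation replaces the whole embedded chain analysis.

The principle behind (ii) is known in other settings. For finite state spaces it is the recession function criterion of Gaubert and Gunawardena [7]; see also Akian, Gaubert and Hochart [1, Theorem 2.2 and Lemma 4.1]. Rescaling followed by a maximum principle is also a familiar device in ergodic problems for elliptic equations, cf. [2]. Our contribution is to combine it with (i), so that it applies to denumerable state spaces and unbounded costs under exactly the hypotheses of [5].

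Section 2 contains the estimate for the discounted problems. In Section 3 we derive the optimality equation and then the optimal policy.

## 2. Analysis of truncated discounted problems

Given a set $K\subset I$, let $N=\inf\{n\ge1 : X_n\in K\}$. For a function $x$ on $I$ write

$$
Px(i,a)=\sum_{j\in I}p_{ij}(a)x(j),\qquad \hat Px(i,a)=\sum_{j\notin K}p_{ij}(a)x(j).
$$

Let $\hat P(f)$ be the matrix $P(f)$ with the columns indexed by $K$ replaced by zeros. The principal hypothesis is the following.

**Assumption 2.** (a) For some finite set $K$, the quantities

$$
u^*(i)=\sup_{f\in F}E_{i,f}\Big\{\sum_{k<N}t_k\Big\},\qquad y^*(i)=\sup_{f\in F}E_{i,f}\Big\{\sum_{k<N}|c_k|\Big\} \tag{2}
$$

are finite for every $i\in I$.

(b) No matrix $P(f)$, $f\in F$, has two disjoint non-empty closed sets.

In [5], $u^*$ is defined with the actual transition times in place of $t_k$. The value is the same, because the event $\{k<N\}$ is determined by $X_0,\dots,X_k$. Since $\varepsilon E_{i,f}N\le u^*(i)$, the set $K$ is non-empty and $N$ is almost surely finite under every $f$.

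It is convenient to use a single weight function. Put

$$
w_f(i)=E_{i,f}\Big\{\sum_{k<N}(|c_k|+t_k)\Big\},\qquad w(i)=\sup_{f\in F}w_f(i).
$$

Then, for all $i$ and $a$,

$$
\varepsilon\le|c(i,a)|+\tau(i,a)\le w(i)\le u^*(i)+y^*(i)\le 2w(i). \tag{3}
$$

**Assumption 3.** For each $i\in I$, the function $P(u^*+y^*)(i,\cdot)$ is finite and continuous on $A(i)$.

**Lemma 1.** *Let Assumptions 1, 2(a) and 3 hold. Let $x_n\to x$ pointwise on $I$, with $|x_n|\le Cw$ for a constant $C$. Then, for each $i$, the function $Px(i,\cdot)$ is continuous and $Px_n(i,\cdot)\to Px(i,\cdot)$ uniformly on $A(i)$. The same is true of $\hat P$.*

**Proof.** By Dini's theorem, the series $\sum_jp_{ij}(a)(u^*(j)+y^*(j))$ converges uniformly in $a$. By (3), the tails of all the series in the statement are therefore small uniformly in $a$ and $n$. For finite sums both assertions are clear. $\square$

The lemma applies in particular to a constant sequence, and so all minima and maxima over actions below are attained.

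For $\beta>0$ let $c^\beta=\max\{-1/\beta,\min\{c,1/\beta\}\}$. Put $G=\varepsilon^{-1}\max_Kw$. The next proof uses a stopping argument like that of [5, Lemma 4], but stops at the set $K$ rather than at a regeneration state.

**Lemma 2.** *Let Assumptions 1, 2(a) and 3 hold. For every $\beta>0$ there is a bounded function $V_\beta$ such that*

$$
V_\beta(i)=\min_{a\in A(i)}\{c^\beta(i,a)-\beta\tau(i,a)V_\beta(i)+PV_\beta(i,a)\},\qquad i\in I. \tag{4}
$$

*With $m_\beta=\min_KV_\beta$ and $M_\beta=\max_KV_\beta$, it satisfies*

$$
\beta|m_\beta|\le G,\qquad m_\beta-(1+G)w\le V_\beta\le M_\beta+(1+G)w. \tag{5}
$$

**Proof.** On the bounded functions with the supremum norm, the operator

$$
Tx(i)=\min_{a\in A(i)}\frac{c^\beta(i,a)+Px(i,a)}{1+\beta\tau(i,a)}
$$

is a contraction with modulus $\alpha=1/(1+\beta\varepsilon)$. Let $V=V_\beta$ be its fixed point, and let $f(i)$ attain the minimum in $TV(i)$. Then $(1+\beta\tau(i,a))V(i)\le c^\beta(i,a)+PV(i,a)$ for all $a$, with equality for $a=f(i)$. This is (4).

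Put $D_k=\prod_{l<k}(1+\beta t_l)^{-1}$, so that $D_k\le\alpha^k$. Iterate $V=TV$ along $f$ up to step $\min(N,n)$ and let $n\to\infty$. Bounded convergence gives

$$
V(i)=E_{i,f}\Big\{\sum_{k<N}D_{k+1}c^\beta(X_k,a_k)+D_NV(X_N)\Big\}. \tag{6}
$$

Let $L=\max_K|V|$. Taking $i\in K$ in (6) yields $L\le\alpha(\varepsilon G+L)$, that is, $\beta L\le G$. Moreover, $0\le1-D_N\le\beta\sum_{k<N}t_k$. Hence (6) gives, for every $i\in I$,

$$
|V(i)-E_{i,f}V(X_N)|\le E_{i,f}\Big\{\sum_{k<N}(|c_k|+\beta Lt_k)\Big\}\le(1+G)w(i).
$$

Since $m_\beta\le V(X_N)\le M_\beta$, this proves (5). $\square$

## 3. The optimality equation and optimal stationary policies

**Theorem 1.** *Under Assumptions 1–3 there exist a number $g$ and a function $v$ on $I$ such that*

$$
\sup_{i\in I}\frac{|v(i)|}{u^*(i)+y^*(i)}<\infty \tag{7}
$$

*and*

$$
v(i)=\min_{a\in A(i)}\{c(i,a)-g\tau(i,a)+Pv(i,a)\},\qquad i\in I. \tag{8}
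$$

**Proof.** With the notation of Lemma 2, put

$$
\lambda_\beta=\frac1{1+M_\beta-m_\beta},\qquad g_\beta=\beta m_\beta,\qquad h_\beta=\lambda_\beta(V_\beta-m_\beta).
$$

Then $0<\lambda_\beta\le1$, $|g_\beta|\le G$, and

$$
\min_Kh_\beta=0,\qquad\max_Kh_\beta=1-\lambda_\beta,\qquad-\lambda_\beta(1+G)w\le h_\beta\le1+\lambda_\beta(1+G)w. \tag{9}
$$

In particular $|h_\beta|\le Cw$, where $C=1+G+1/\varepsilon$. Subtracting $m_\beta$ from (4) and multiplying by $\lambda_\beta$, we get

$$
h_\beta(i)=\min_{a\in A(i)}\big\{\lambda_\beta[c^\beta(i,a)-g_\beta\tau(i,a)]-\beta\tau(i,a)h_\beta(i)+Ph_\beta(i,a)\big\}.
$$

By diagonalization, choose a sequence $\beta\downarrow0$ along which $\lambda_\beta\to\lambda$, $g_\beta\to g$ and $h_\beta\to h$ pointwise. For fixed $i$, the functions $c(i,\cdot)$ and $\tau(i,\cdot)$ are bounded. Together with Lemma 1, this shows that the expression in braces converges uniformly in $a$. Therefore

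$$
h(i)=\min_{a\in A(i)}\big\{\lambda[c(i,a)-g\tau(i,a)]+Ph(i,a)\big\},\qquad i\in I. \tag{10}
$$

Suppose that $\lambda=0$. By (9), $0\le h\le1$ on $I$, and $h$ takes both values $0$ and $1$ on $K$. By (10), $h=P(f)h$ for some $f\in F$. Thus $\{h=0\}$ and $\{h=1\}$ are disjoint non-empty closed sets of $P(f)$, contrary to Assumption 2(b).

Hence $\lambda>0$, and $v=h/\lambda$ satisfies (7) and (8). $\square$

As observed in [5], Assumptions 1–3 do not guarantee an optimal stationary policy. The additional condition imposed there is as follows.

**Assumption 4.** For each $f\in F$, $\hat P(f)^n(u^*+y^*)\to0$ pointwise as $n\to\infty$.

The sequence $x_n$ in the next proof comes from Hordijk [8] and [5, Lemma 5]. To start it we need inequality (11), which [5] obtains from positive dynamic programming. Under Assumption 4 a direct iteration suffices.

**Lemma 3.** *Under Assumptions 1, 2(a), 3 and 4, for every state $i$ and policy $\pi$, the expectations $E_{i,\pi}w(X_n)$ are finite and $n^{-1}E_{i,\pi}w(X_n)\to0$.*

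**Proof.** Put $r=|c|+\tau$, $r_f(i)=r(i,f(i))$ and $z(i)=\max_a\{r(i,a)+\hat Pw(i,a)\}$. For every $f\in F$,

$$
w_f=\sum_{k\ge0}\hat P(f)^kr_f=r_f+\hat P(f)w_f\le z,
$$

and so $w\le z$. Now choose $f$ with $z=r_f+\hat P(f)w$. Substituting $w\le z$ repeatedly and using Assumption 4, we find

$$
z\le\sum_{k<n}\hat P(f)^kr_f+\hat P(f)^nw\longrightarrow w_f\le w.
$$

Consequently,

$$
\hat Pw(i,a)\le w(i)\qquad\text{for all } i \text{ and } a. \tag{11}
$$

Define $x_0=w$ and $x_{n+1}(i)=\max_a\hat Px_n(i,a)$. By (11) and induction, $x_n$ decreases to a limit $x\ge0$. By Lemma 1, $x(i)=\max_a\hat Px(i,a)$, so that $x=\hat P(f')x$ for some $f'\in F$. Hence $x=\hat P(f')^nx\le\hat P(f')^nw\to0$, and $x=0$. As $K$ is finite, it follows that $b_n=\max_Kx_n\to0$.

Finally, $Px_k(j,a)\le x_{k+1}(j)+b_k$ for all $j$ and $a$. Conditioning on the history therefore gives

$$
E_{i,\pi}x_k(X_{n-k})\le E_{i,\pi}x_{k+1}(X_{n-k-1})+b_k,\qquad0\le k<n.
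$$

Chaining these inequalities, we obtain $E_{i,\pi}w(X_n)\le x_n(i)+\sum_{k<n}b_k=o(n)$. $\square$

The last step is the usual verification argument, cf. [9].

**Theorem 2.** *Let Assumptions 1–4 hold, and let $(g,v)$ be any solution of (8) that satisfies (7). Let $f\in F$ attain the minimum in (8) in every state. Then, for every state $i$ and policy $\pi$, the ratios (1) are well defined and*

$$
\lim_{n\to\infty}\phi_n(i,f)=g\le\liminf_{n\to\infty}\phi_n(i,\pi).
$$

*In particular, $f$ is strongly average cost optimal and $g$ is unique.*

**Proof.** By (3), (7) and Lemma 3, the variables $c_k$, $t_k$ and $v(X_k)$ are integrable under $\pi$, and $E_{i,\pi}|v(X_n)|=o(n)$. By (8),

$$
c_k\ge gt_k+v(X_k)-Pv(X_k,a_k).
$$

Taking expectations and summing over $k$ gives

$$
E_{i,\pi}\Big\{\sum_{k=0}^nc_k\Big\}\ge g\,E_{i,\pi}\Big\{\sum_{k=0}^nt_k\Big\}+v(i)-E_{i,\pi}v(X_{n+1}),
$$

with equality when $\pi=f$. Divide by $E_{i,\pi}\sum_{k=0}^nt_k$, which is at least $(n+1)\varepsilon$, and let $n\to\infty$. $\square$

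**Remark 1.** Assumption 2(b) was used only to exclude $\lambda=0$. In that case (10) shows that $\{h=1\}$ is closed under every $P(f)$, while this set contains some but not all states of $K$. Both theorems therefore remain true if Assumption 2(b) is replaced by the condition that, for all $i,j\in K$, state $j$ can be reached from $i$ under some stationary policy. This is the type of communication condition studied in [6].

**Remark 2.** Under Assumptions 1–4, a function $v$ satisfying (7) and (8) is unique up to an additive constant. The extra integrability condition in the closing remark of [5] is not needed.

To see this, let $v$ and $v'$ be two such functions, with minimizing policies $f$ and $f'$. By Theorem 2 they have the same $g$, so $d=v-v'$ satisfies $P(f)d\le d\le P(f')d$. Put $m=\min_Kd$ and $M=\max_Kd$. Since $d-m\ge0$ on $K$, we have $d-m\ge\hat P(f)(d-m)$. As $|d-m|$ is bounded by a multiple of $w$, iteration gives $d-m\ge\hat P(f)^n(d-m)\to0$. Thus $d\ge m$ on $I$, and in the same way $d\le M$.

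It follows that $\{d=m\}$ is closed under $P(f)$ and $\{d=M\}$ is closed under $P(f')$. If $m<M$, the policy that uses $f$ on $\{d=m\}$ and $f'$ elsewhere violates Assumption 2(b). Hence $d$ is constant.

## References

[1] M. Akian, S. Gaubert and A. Hochart, Ergodicity conditions for zero-sum games, Discrete Contin. Dyn. Syst. 35 (2015) 3901–3931; arXiv:1405.4658.

[2] G. Barles and F. Da Lio, On the boundary ergodic problem for fully nonlinear equations in bounded domains with general nonlinear Neumann boundary conditions, Ann. Inst. H. Poincaré Anal. Non Linéaire 22 (2005) 521–541.

[3] R. Dekker and A. Hordijk, Denumerable semi-Markov decision chains with small interest rates, Ann. Oper. Res. 28 (1991) 185–212.

[4] H. Deppe, On the existence of average optimal policies in semiregenerative decision models, Math. Oper. Res. 9 (1984) 558–575.

[5] A. Federgruen, A. Hordijk and H.C. Tijms, Denumerable state semi-Markov decision processes with unbounded costs, average cost criterion, Stochastic Process. Appl. 9 (1979) 223–235.

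[6] A. Federgruen, P.J. Schweitzer and H.C. Tijms, Denumerable undiscounted semi-Markov decision processes with unbounded rewards, Math. Oper. Res. 8 (1983) 298–313.

[7] S. Gaubert and J. Gunawardena, The Perron–Frobenius theorem for homogeneous, monotone functions, Trans. Amer. Math. Soc. 356 (2004) 4931–4950; arXiv:math/0105091.

[8] A. Hordijk, Regenerative Markov decision models, in: R.J.B. Wets, Ed., Mathematical Programming Study 6 (North-Holland, Amsterdam, 1976) 49–72.

[9] S.M. Ross, Applied Probability Models with Optimization Applications (Holden-Day, San Francisco, 1970).

[10] M. Schäl, On the second optimality equation for semi-Markov decision models, Math. Oper. Res. 17 (1992) 470–486.

[11] H.M. Taylor, Markovian sequential replacement processes, Ann. Math. Statist. 36 (1965) 1677–1694.
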